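# Exact dilations of inexact accelerated proximal point algorithms

Claude

*Autonomous unpublished manuscript*

We ask when a run of the inexact accelerated proximal point algorithm for a convex function $F$ is the orthogonal projection of an *exact* run for a convex function $\tilde F$ of more variables, with $F=\inf_w\tilde F(\cdot,w)$. We consider the scheme of Salzo and Villa with constant stepsize, constant parameter $a\in(0,2]$ and precisions $\varepsilon_k$. For errors of type 2, such a dilation exists if $\sum\varepsilon_k^2<\infty$, and the infimum over $w$ can be taken to be attained if $\sum k^2\varepsilon_k^2<\infty$. For errors of types 1 and 3, an attained dilation exists if $F$ has a minimizer and $\sum k\varepsilon_k<\infty$. When $a<2$, each condition is necessary for its conclusion to hold for all runs. When $a=1$ and $\varepsilon_k=O(1/k^q)$, finitely many extra variables suffice, provided $q>3/2$ (type 2), or $q>2$ and $F$ has a minimizer (types 1 and 3).

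**Keywords:** accelerated proximal point algorithms, approximation criteria, dilations, backward error analysis

**Mathematics Subject Classification:** 90C25, 65K10

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $\Gamma_0(\mathcal H)$ be the class of proper, convex, lower semicontinuous functions on it. For $F\in\Gamma_0(\mathcal H)$, we are concerned with the problem

$$F^*=\inf_{x\in\mathcal H}F(x).\tag{P}$$

When (P) has a solution, Güler's acceleration [11] of the proximal point algorithm converges at the rate $O(1/k^2)$. Salzo and Villa [16] studied the effect of computing the $k$-th proximal point with precision $\varepsilon_k$, under three criteria, the third of which is due to Rockafellar [14]. For errors of type 2 with $\varepsilon_k=O(1/k^q)$ they found two thresholds. The values converge if $q>1/2$, and the exact rate is kept if $q>3/2$. For errors of type 1, Schmidt, Le Roux and Bach [17] obtained the exact rate under $\sum k\varepsilon_k<\infty$.

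Later results on the exact method have been extended to inexact computations one at a time, by repeating their proofs with error terms. The convergence of the iterates proved in [8] was extended in [4], and that proved in [7, 12] was extended in [15]. Tight bounds for a given number of inexact steps can be computed by semidefinite programming [5].

Two general transfer principles are available. The theory of almost-orbits [1] compares a perturbed trajectory with exact trajectories of the same system. It uses a uniform Lipschitz dependence on the initial data, which accelerated methods lack [2]. Kerger, Molinaro, Jiang and Basu [13], whose work is the closest in spirit to ours, modify the answers of an inexact first-order oracle so that they become exact for a nearby convex function. This changes the iterates.

Here we leave the iterates as they are, and ask whether *the inexact run is already an exact run, of which only some coordinates are observed*. We look for a convex function $\tilde F(x,w)$, with $\inf_w\tilde F(x,w)=F(x)$, on which the exact algorithm produces the given $x_k$ as first components. We call $\tilde F$ a *dilation*, and we call it *attained* if the infimum over $w$ is always a minimum. For the accelerated schemes with constant stepsize and constant parameter $a\in(0,2]$ we prove the following.

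| Errors | Condition | Conclusion |
|---|---|---|
| type 2 | $\sum\varepsilon_k^2<\infty$ | a dilation exists |
| type 2 | $\sum k^2\varepsilon_k^2<\infty$ | an attained dilation exists |
| type 1 or 3, and $F$ has a minimizer | $\sum k\varepsilon_k<\infty$ | an attained dilation exists |

For $a<2$, none of these conditions can be weakened. The two thresholds of [16] thus have a meaning that does not depend on any rate analysis. Above $q=1/2$, the errors can always be replaced by hidden variables. Above $q=3/2$, this can be done without losing the existence of a minimizer.

The theorems apply in both directions. Under the last two conditions, any convergence statement that holds for the exact method on all solvable problems in Hilbert spaces, and that passes to projections, holds for the inexact method. Conversely, elementary inexact runs yield nontrivial exact ones. For $a<2$ we characterize in this way the sequences that can bound the residuals of an exact run from below. For $a=1$ and polynomial precisions above the thresholds for attainment, we also show that finitely many hidden variables suffice.

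The word dilation is borrowed from operator theory. We use the standard interpolation of convex functions by suprema of affine functions, as in performance estimation [18]. The main work is the construction of exact runs with prescribed lower bounds on all their mutual Bregman distances.

Section 2 fixes the setting. Section 3 reduces the question to the construction of a hidden run and carries out that construction. Section 4 contains the dilation theorems and their converses. Section 5 treats finitely many hidden variables.

## 2 General setting

We write $u_k\lesssim v_k$ if $u_k\le Cv_k$ with $C$ independent of the indices, and $u_k\asymp v_k$ if both $u_k\lesssim v_k$ and $v_k\lesssim u_k$.

### 2.1 Errors and algorithms

Following [16], a point $z$ approximates $\operatorname{prox}_{\lambda F}(y)$ with precision $\varepsilon$ in the sense of

- *type 1* if it minimizes $F+\|\cdot-y\|^2/(2\lambda)$ up to $\varepsilon^2/(2\lambda)$;
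- *type 2* if $(y-z)/\lambda\in\partial_{\varepsilon^2/(2\lambda)}F(z)$;
- *type 3* if $z=\operatorname{prox}_{\lambda F}(y+e)$ with $\|e\|\le\varepsilon$.

By [16, Section 2.2], types 2 and 3 imply type 1, and type 1 implies

$$(y-z+e)/\lambda\in\partial_{\varepsilon^2/(2\lambda)}F(z)\quad\text{for some }\|e\|\le\varepsilon.\tag{1}$$

A *run* of a given type is a sequence $(x_k)_{k\ge0}$ such that, with $y_1=x_0$ and for $k\geq1$,

$$\left\lfloor\begin{array}{l}x_k\approx\operatorname{prox}_{\lambda_kF}(y_k)\ \text{ with precision }\varepsilon_k,\\ y_{k+1}=x_k+\beta_k(x_k-x_{k-1})+\gamma_k(y_k-x_k).\end{array}\right.$$

It is *exact* if all $\varepsilon_k$ vanish. We always assume

$$\lambda_k>0,\qquad\beta_k\ge0,\qquad\gamma_k\le1+\beta_k,\qquad\gamma_k\lambda_k<\lambda_{k+1}.\tag{H}$$

The classical proximal point algorithm has $\beta_k=\gamma_k=0$. The algorithms of [16, Section 5] have

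$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad\gamma_k=(1-a_k)\frac{t_k}{t_{k+1}},\qquad t_k\ge1,\quad 0<a_k\le2.\tag{2}$$

They satisfy (H) if, for each $k$, either $a_k\ge1$ or $\lambda_kt_k\le\lambda_{k+1}t_{k+1}$. Our main case is the following.

**(A)** The parameters are given by (2), with $\lambda_k=\lambda$ and $a_k=a\in(0,2]$. Either $t_{k+1}^2-t_{k+1}=t_k^2$ for all $k$, or $t_{k+1}=t_k+b$ for all $k$, where $0<b\le1/2$.

The first rule is that of [6, 11, 16], and the second is that of [8]. With $b=1/2$ for the first rule, both satisfy $t_{k+1}-t_k=b+O(1/k)$. Hence (A) implies (H), as well as

$$t_k\asymp k,\quad t_{k+1}^2-t_{k+1}\le t_k^2,\quad0\le1-\beta_k\lesssim1/k,\quad|\beta_{k+1}-\beta_k|\lesssim1/k^2.\tag{3}$$

Put $g_k=(y_k-x_k)/\lambda_k$. Every run satisfies the linear recursion

$$x_0-x_1=\lambda_1g_1,\qquad x_k-x_{k+1}=\beta_k(x_{k-1}-x_k)+\lambda_{k+1}g_{k+1}-\gamma_k\lambda_kg_k.\tag{4}$$

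A solution of (4) is an exact run if and only if $g_k\in\partial F(x_k)$ for all $k\geq1$. For an inexact run we have instead

$$F(x)\ge F(x_k)+\langle g_k,x-x_k\rangle-\eta_k(x)/\lambda_k\qquad\forall x\in\mathcal H,\tag{5}$$

where $\eta_k(x)=\varepsilon_k^2/2$ for type 2, and $\eta_k(x)=\varepsilon_k^2/2+\varepsilon_k\|x-x_k\|$ for type 1.

We shall measure time by the distance that the algorithm covers on a linear function of unit slope. Define

$$\Delta_1=\lambda_1,\qquad\Delta_{k+1}=\beta_k\Delta_k+\lambda_{k+1}-\gamma_k\lambda_k,\qquad P_k=\Delta_1+\dots+\Delta_k,\qquad P_0=0.$$

By (H), every $\Delta_k$ is positive. For $i\ge1$ and $j\ge0$, set

$$\tau_i=\frac{P_i}{\min\{\Delta_i,\Delta_{i+1}\}}\ge1,\qquad m(i,j)=\min\Big\{1,\frac{|P_j-P_i|}{P_i}\Big\}.$$

Then $m(i,0)=1$, and $m(i,j)\ge1/\tau_i$ for $j\ne i$.

Under (A) we have $\min\{a,1\}\le1-\gamma_k\le2$. Moreover, for large $k$ and $k/2\le j<k$, the products $\beta_j\cdots\beta_{k-1}$ are bounded away from zero, by (3). Therefore

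$$\Delta_k\asymp k,\qquad P_k\asymp k^2,\qquad\tau_k\asymp k,\qquad m(i,j)\asymp\min\{1,|j-i|/i\}.\tag{6}$$

### 2.2 Dilations

**Definition 1.** Let $\mathcal K$ be a Hilbert space. A function $\tilde F\in\Gamma_0(\mathcal H\times\mathcal K)$ is a *dilation* of a run $(x_k)$ for $F$ if

1. $F(x)=\inf_w\tilde F(x,w)$ for every $x\in\mathcal H$;
2. $\tilde F$ has an exact run, with the same parameters, of the form $(x_k,w_k)_{k\ge0}$.

The dilation is *attained* if the infimum in 1 is attained for every $x$.

For a dilation we have $\inf\tilde F=F^*$ and $F(x_k)\le\tilde F(x_k,w_k)$. Minimizers of $\tilde F$ project to minimizers of $F$. If the dilation is attained and $F$ has a minimizer, so does $\tilde F$. Consequently, upper bounds on values, velocities and residuals pass from the exact run to the inexact one, and so does weak convergence to a minimizer.

## 3 Hidden runs

### 3.1 General framework

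Let $(w_k)$ be an exact run for $G\in\Gamma_0(\mathcal K)$, and let $h_k\in\partial G(w_k)$ be the subgradients appearing in (4). Its Bregman distances are

$$D_i(w)=G(w)-G(w_i)-\langle h_i,w-w_i\rangle\ge0.$$

For $\sigma>0$, the sequence $(\sigma w_k)$ is an exact run for $\sigma^2G(\cdot/\sigma)$. This *rescaling* multiplies values and Bregman distances by $\sigma^2$.

An inexact run violates the subgradient inequalities by a controlled amount. The next lemma compensates for this with an exact run that satisfies them with a margin.

**Lemma 1.** *Let $(x_k)$ be a run for $F$ satisfying (5), and let $(w_k)$ be an exact run for $G$, with $\inf G=0$. Suppose that*

*i) $\lambda_iD_i(w_j)\ge\eta_i(x_j)$ for all distinct $i,j\ge1$;*

*ii) for each $x\in\operatorname{dom}F$, one has $\inf\{G(w):\lambda_iD_i(w)\ge\eta_i(x)\ \forall i\geq1\}=0$.*

*Set $\ell_i(x,w)=F(x_i)+G(w_i)+\langle g_i,x-x_i\rangle+\langle h_i,w-w_i\rangle$. Then*

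$$\tilde F(x,w)=\max\Big\{F(x)+G(w),\ \sup_{i\ge1}\ell_i(x,w)\Big\}$$

*is a dilation of $(x_k)$. It is attained if the infima in ii) are attained.*

*Proof.* The function $\tilde F$ is convex and lower semicontinuous, and $\tilde F(x,w)\ge F(x)$. On $\operatorname{dom}F\times\operatorname{dom}G$, inequality (5) gives

$$\ell_i(x,w)\le F(x)+G(w)+\eta_i(x)/\lambda_i-D_i(w).\tag{7}$$

By i), it follows that $\tilde F(x_j,w_j)=F(x_j)+G(w_j)=\ell_j(x_j,w_j)$. Since $\ell_j\le\tilde F$, we obtain $(g_j,h_j)\in\partial\tilde F(x_j,w_j)$. The pairs satisfy (4), so they form an exact run.

If $w$ belongs to the set in ii), then (7) gives $\tilde F(x,w)=F(x)+G(w)$. This proves the assertions on the infimum over $w$. □

### 3.2 Construction of a hidden run

We first produce a margin at a single index. The run descends a linear function in the plane, reaches the vertex of a wedge at step $i$, and then leaves the face that it has hit.

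**Lemma 2.** *Assume (H), fix $i\ge1$ and $\omega\ge0$, and put $\sigma=\sqrt{20\tau_i\omega}/P_i$. There exist a nonnegative $G\in\Gamma_0(\mathbb R^2)$, an exact run $(w_k)$ with $w_0=0$, and zeros $w^*(T)$ of $G$, for $T\ge1$, such that*

$$\lambda_iD_i(w_j)\ge\omega\,m(i,j)\quad(j\ge0),\qquad\lambda_iD_i(w^*(T))\ge T\omega,$$

$$\|w^*(T)\|^2\le80T^2\tau_i\omega,\qquad G(0)\le50\,\tau_i\omega/P_i.$$

*For $1\le k<i$, one has $w_k=-\sigma P_k(1,1)$, $h_k=\sigma(1,1)$ and $G(w_k)\le G(0)$.*

*Proof.* If $\omega=0$, take $G=0$ and all points equal to zero. Otherwise, by rescaling, it suffices to treat $\sigma=1$, that is, $\omega=P_i^2/(20\tau_i)$. We translate the starting point to the origin at the end.

Put $L=P_i/2$ and $\theta=\min\{\Delta_i,\Delta_{i+1}\}/10$, so that $\theta L=\omega$. Define

$$G^\circ(p,r)=p+\max\{r+L,0\}\quad\text{if }p\ge0,$$

and $G^\circ=+\infty$ if $p<0$. Let $G=G^\circ$ on the half-plane $r\le2p$, and $G=+\infty$ elsewhere. We write $w_k=(p_k,r_k)$.

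*Steps up to $i$.* For $0\le k<i$, set

$$w_k=(P_i-P_k-2\theta,\ P_i-P_k+\theta).$$

Since $P_i-P_k\ge10\theta$, both coordinates are positive and

$$2p_k-r_k=P_i-P_k-5\theta\ge(P_i-P_k)/2.\tag{8}$$

So $G$ has gradient $(1,1)$ at these points, and we take $h_k=(1,1)$ for $1\le k<i$. Next set

$$w_i=0,\qquad h_i=(1,1)+\frac{\theta}{\lambda_i}(-2,1).$$

Then $h_i\in\partial G(0)$, because $(-2,1)$ is an outer normal to the half-plane $r\le2p$. By the definition of $P_k$, recursion (4) holds up to step $i$. Moreover,

$$\lambda_iD_i(p,r)\ge\theta(2p-r)\quad\text{on }\operatorname{dom}G.\tag{9}$$

*Steps after $i$.* Continue the run with exact proximal steps for the separable function $G^\circ$. Then $p_k\ge0$. We claim that

$$r_k\le-\min\{(P_k-P_i)/2,\ L\}\qquad(k>i).\tag{10}$$

Let $v_k=r_{k-1}-r_k$, and let $u_k$ be the second coordinate of $h_k$. For $k>i$, the number $u_k$ is a subgradient of $\max\{\cdot+L,0\}$ at $r_k$. Let $n\le\infty$ be the first index after $i$ with $r_n\le-L$.

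For $i<k<n$ we have $u_k=1$. Since $v_i=\Delta_i+\theta$ and $\lambda_iu_i=\lambda_i+\theta$, recursion (4) and (H) give, when $i+1<n$,

$$v_{i+1}=\Delta_{i+1}+(\beta_i-\gamma_i)\theta\ge\Delta_{i+1}/2.$$

By induction, $v_k\ge\Delta_k/2$ for $i<k<n$. This proves (10) in that range.

If $n$ is finite, then $v_n>0$. Suppose that $k\ge n$, $v_k\ge0$ and $v_{k+1}<0$. Then $r_{k+1}>r_k$, so $u_{k+1}\ge u_k\ge0$. Recursion (4) now gives $v_{k+1}\ge(\lambda_{k+1}-\gamma_k\lambda_k)u_k\ge0$, a contradiction. Hence $r_k\le-L$ for all $k\ge n$, and (10) follows.

In particular $r_k\le2p_k$, so these steps are also exact proximal steps for $G$.

*The estimates.* By (8) and (10), $2p_j-r_j\ge L\,m(i,j)$ for all $j$. Take $w^*(T)=(0,-TL)$. Both lower bounds then follow from (9). Finally, $\|w^*(T)-w_0\|^2\le4T^2P_i^2$ and $G(w_0)\le5P_i/2$. After translation by $-w_0$, these are the two upper bounds. □

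**Proposition 1.** *Assume (H), and let $\omega_i\ge0$ satisfy $\sum\tau_i\omega_i/P_i<\infty$. There exist a nonnegative $G\in\Gamma_0(\ell^2)$ and an exact run with $w_0=0$ having the following properties.*

1. *$\lambda_iD_i(w_j)\ge\omega_i\,m(i,j)$ for all $i\geq1$ and $j\geq0$.*
2. *There are points $z_n$ such that $\lambda_iD_i(z_n)\ge\omega_i$ for all $i$, and*
$$G(z_n)\le50\sum_{i>n}\tau_i\omega_i/P_i,\qquad\|z_n\|^2\le80\sum_{i\le n}\tau_i\omega_i.$$
3. *If $\sum\tau_i\omega_i<\infty$, then for each $T\ge1$ there is a zero $w^*(T)$ of $G$ such that $\lambda_iD_i(w^*(T))\ge T\omega_i$ for all $i$, and $\|w^*(T)\|^2\le80T^2\sum\tau_i\omega_i$.*

*Proof.* Apply Lemma 2 to each pair $(i,\omega_i)$, obtaining $G_i$, $\sigma_i$, a run, and points $w_i^*(T)$. On the Hilbert sum of the planes, let $G$ be the sum of the $G_i$. It is nonnegative, convex, lower semicontinuous and finite at $0$.

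Since $P_i\ge P_1$, we have $\sum\sigma_i^2<\infty$. The last assertion of Lemma 2 then shows that, for each $k$, the componentwise iterates and subgradients define vectors $w_k,h_k\in\ell^2$, with $G(w_k)<\infty$. Summing the subgradient inequalities gives $h_k\in\partial G(w_k)$, so the run is exact.

Each $D_i$ is a sum of nonnegative contributions, one from each plane. Keeping only that of the $i$-th plane proves 1. The same argument proves 3, with $w^*(T)=(w_i^*(T))_{i\geq1}$. For 2, take $z_n=(w_1^*(1),\dots,w_n^*(1),0,0,\dots)$ and use $m(i,0)=1$ for $i>n$. □

## 4 Dilation of the algorithms

### 4.1 Runs with errors of type 1

For these errors, $\eta_i(x_j)$ depends on $\|x_j-x_i\|$, so an a priori bound is needed. We obtain it from standard energy estimates (compare [16, 17]), which we prove for completeness. Under (A), put $\nu_k=x_k+t_{k+1}(y_{k+1}-x_k)$. Then

$$\nu_0=x_0,\qquad\nu_k=\nu_{k-1}-a\lambda t_kg_k.\tag{11}$$

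**Lemma 3.** *Assume (A).*

*i) Let $F$ have a minimizer, and consider a run of type 1 with $\sum k\varepsilon_k<\infty$. Then $(\nu_k)$ is bounded and, for some $K>0$,*

$$\|x_j-x_i\|\le K\,m(i,j)\qquad(i,j\ge1).\tag{12}$$

*If $a<2$, then also $\sum k^2\|y_k-x_k\|^2<\infty$.*

*ii) If $a<2$, $F$ is bounded below and the run is exact, then $\sum\|y_k-x_k\|^2<\infty$.*

*Proof.* i) Let $x^*$ be a minimizer, and set

$$E_k=a\lambda t_k^2(F(x_k)-F(x^*))+\tfrac12\|\nu_k-x^*\|^2,$$

$$q_k=t_kx_k-(t_k-1)x_{k-1}=\nu_{k-1}+(\nu_k-\nu_{k-1})/a.$$

For $k\ge2$, write the approximate subgradient inequality given by (1) at $x_{k-1}$ and at $x^*$. Add the two with weights $a\lambda(t_k^2-t_k)$ and $a\lambda t_k$. By (3) and (11),

$$E_k+a\Big(1-\frac a2\Big)t_k^2\|y_k-x_k\|^2\le E_{k-1}+at_k\varepsilon_k\|q_k-x^*\|+\frac a2t_k^2\varepsilon_k^2.\tag{13}$$

Thus $M_n=\max_{1\le k\le n}E_k$ satisfies $M_n\lesssim1+\sqrt{M_n}$. It follows that $E_k$, $\nu_k$ and $q_k$ are bounded.

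Since $x_k$ is a convex combination of $x_{k-1}$ and $q_k$, it is bounded too. So is $t_k(x_k-x_{k-1})=q_k-x_{k-1}$. Together with (6), this gives (12). Summing (13) gives the last assertion.

ii) Let $u_k=\nu_k-x_k$ and $p=y_k-x_{k-1}=u_{k-1}/t_k$. Then

$$u_k=(t_k-1)p-(at_k-1)\lambda g_k,\qquad F(x_k)-F(x_{k-1})\le\langle g_k,p\rangle-\lambda\|g_k\|^2.$$

For large $k$, the numbers $\kappa_k=1/((t_k-1)(at_k-1))$ are positive and decreasing. Expanding $\kappa_k\|u_k\|^2$, we obtain

$$2\lambda F(x_k)+\kappa_k\|u_k\|^2+\Big(2-\frac{at_k-1}{t_k-1}\Big)\|y_k-x_k\|^2\le2\lambda F(x_{k-1})+\kappa_{k-1}\|u_{k-1}\|^2.$$

The coefficient in parentheses tends to $2-a>0$, and summation concludes the proof. □

**Theorem 1.** *Assume (A), and let $F$ have a minimizer. Every run of type 1 or 3 with $\sum k\varepsilon_k<\infty$ has an attained dilation with $\mathcal K=\ell^2$.*

*Proof.* Take $K$ from (12), and set $\omega_i=\tau_i\varepsilon_i^2/2+K\varepsilon_i$. By (6), $\sum\tau_i\omega_i<\infty$. The run of Proposition 1 satisfies, for $j\ne i$,

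$$\lambda_iD_i(w_j)\ge\omega_i\,m(i,j)\ge\varepsilon_i^2/2+\varepsilon_i\|x_j-x_i\|=\eta_i(x_j).$$

Given $x\in\mathcal H$, choose $T\ge1$ with $TK\ge\sup_i\|x-x_i\|$. Then $\lambda_iD_i(w^*(T))\ge\eta_i(x)$ for all $i$, and $G(w^*(T))=0$. Lemma 1 applies. □

### 4.2 Runs with errors of type 2

Here neither (A) nor any additional assumption on $F$ is required. The hidden run depends only on the parameters and the precisions.

**Theorem 2.** *Assume (H), and consider a run of type 2 for $F\in\Gamma_0(\mathcal H)$.*

1. *If $\sum\tau_k^2\varepsilon_k^2/P_k<\infty$, the run has a dilation with $\mathcal K=\ell^2$.*
2. *If $\sum\tau_k^2\varepsilon_k^2<\infty$, this dilation is attained. More precisely, there is a point $w^*$ such that*
$$\tilde F(\cdot,w^*)=F,\qquad\|w_0-w^*\|^2\le40\sum_k\tau_k^2\varepsilon_k^2.$$

*Under (A), the two conditions are equivalent to $\sum\varepsilon_k^2<\infty$ and $\sum k^2\varepsilon_k^2<\infty$, respectively.*

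*Proof.* Apply Proposition 1 with $\omega_i=\tau_i\varepsilon_i^2/2$. Condition i) of Lemma 1 holds because $m(i,j)\ge1/\tau_i$ for $j\neq i$. The points $z_n$ give condition ii), since $G(z_n)\to0$. In case 2, the point $w^*=w^*(1)$ attains the infimum in ii) for every $x$. The last assertion follows from (6). □

**Remark 1.** Only errors of type 2 allow a single $w^*$ to serve for every $x$. Indeed, if a dilation satisfies $\tilde F(\cdot,w^*)=F$, the subgradient inequality for $\tilde F$ gives

$$F(x)\ge F(x_k)+\langle g_k,x-x_k\rangle-\langle h_k,w_k-w^*\rangle.$$

So the run is of type 2, with $\varepsilon_k^2=2\lambda_k\langle h_k,w_k-w^*\rangle$.

**Remark 2.** For constant $\lambda$ and $a$, the type 2 rates of [16] follow from the exact estimate. Under the first rule in (A), inequality (13) for exact runs holds with any point of the domain in place of a minimizer. Let $x^*$ minimize $F$, let $\sum\varepsilon_k^2<\infty$, and apply that inequality to $\tilde F$ at $(x^*,z_k)$. This gives

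$$F(x_k)-F^*\lesssim\frac1{k^2}\Big(1+\sum_{i\le k}i^2\varepsilon_i^2\Big)+\sum_{i>k}\varepsilon_i^2.$$

For $\varepsilon_k=O(1/k^q)$, the right-hand side is $O(k^{1-2q})$ if $1/2<q<3/2$, $O(k^{-2}\log k)$ if $q=3/2$, and $O(k^{-2})$ if $q>3/2$.

Likewise, assume (A) with $a=t_1=1$, and let $F$ have a minimizer. Exact runs converge weakly to a minimizer under the first rule [7]. Under the second rule with $b<1/2$, they do so as well [8], and their rate is $o(1/k^2)$ [3]. These conclusions pass directly to the runs of Theorem 1 and of Theorem 2, part 2.

**Remark 3.** The construction also covers forward-backward steps $x_k\approx\operatorname{prox}_{\lambda_kF}(y_k-\lambda_k\nabla f(y_k))$, and hence inexact FISTA [6]. It suffices to replace $g_i$ by $g_i-\nabla f(y_i)$ in (5) and in $\ell_i$. The result is an exact forward-backward run for $f(x)+\tilde F(x,w)$. Theorem 2 holds unchanged, and Theorem 1 holds for runs satisfying (12).

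### 4.3 Necessity of the conditions

**Theorem 3.** *Assume (A) with $a<2$, and fix precisions $\varepsilon_k\ge0$.*

1. *For $F(x)=x^2/(2\lambda)$ on $\mathbb R$, there is a run of type 2 that has a dilation only if $\sum\varepsilon_k^2<\infty$, and an attained dilation only if $\sum k^2\varepsilon_k^2<\infty$.*
2. *For $F=0$ on $\mathbb R$, there is a run of type 3 that has an attained dilation only if $\sum k\varepsilon_k<\infty$.*

*Proof.* 1. For this function, the type 2 criterion reads $|2x_k-y_k|\le\varepsilon_k$. One of the choices $x_k=(y_k\pm\varepsilon_k)/2$ gives $|y_k-x_k|\ge\varepsilon_k/2$, and we make that choice at every step. The residuals of any dilation are then at least $\varepsilon_k/2$. A dilation is bounded below, and an attained dilation has a minimizer. Both claims follow from Lemma 3 applied to $\tilde F$.

2. Take $x_k=y_k+\varepsilon_k$. By (11), $\nu_k=x_0+a\sum_{j\le k}t_j\varepsilon_j$. If an attained dilation exists, Lemma 3 shows that this is the projection of a bounded sequence. □

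Dilating the first example shows that the estimates of Lemma 3 for exact runs cannot be improved.

**Corollary 1.** *Assume (A) with $a<2$, and let $r_k\ge0$. An exact run in $\ell^2$ with $\|y_k-x_k\|\ge r_k$ for all $k\geq1$ exists*

- *for some function with a minimizer if and only if $\sum k^2r_k^2<\infty$;*
- *for some function bounded below if and only if $\sum r_k^2<\infty$.*

*Proof.* Necessity is Lemma 3. For sufficiency, apply Theorem 2 to the run in part 1 of Theorem 3, with $\varepsilon_k=2r_k$. □

## 5 Finite-dimensional forms of the dilations

Proposition 1 uses a new plane for each error. For polynomial precisions, these planes can be replaced by one monotone coordinate and finitely many spirals. Each spiral supplies the margin for a range of values of $|j-i|$.

**Theorem 4.** *Assume (A) with $a=1$, and let $\varepsilon_k=O(1/k^q)$. Consider either*

- *a run of type 2 with $q>3/2$, and put $s=2q-1$; or*
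- *a run of type 1 or 3 with $q>2$, for a function with a minimizer, and put $s=q$.*

*Then the run has an attained dilation with $\mathcal K=\mathbb R^{2n+1}$, where $n$ is the least positive integer such that $(2/3)^{n-1}\le s-2$.*

*Proof.* Replacing $F$ by $\lambda F$ and decreasing $q$ if necessary, we may assume $\lambda=1$ and $s\le3$. This does not change $n$. Write $s=2+2\vartheta$, and let $\delta$ denote the backward difference.

*Step 1: assigning values to a sequence.* Let $z_k\to0$ in a Euclidean space. Recursion (4) determines the vectors

$$\zeta_1=-\delta z_1,\qquad\zeta_k=\beta_{k-1}\delta z_{k-1}-\delta z_k\quad(k\geq2),$$

which are to serve as subgradients. For $k,i,j\ge1$, define

$$N_k=-\sum_{l>k}\Big\langle\frac{\zeta_l+\zeta_{l-1}}2,\delta z_l\Big\rangle,\qquad S(i,j)=N_j-N_i-\langle\zeta_i,z_j-z_i\rangle.$$

The series converges absolutely in the cases used below. We allow $j=\infty$, with $z_\infty=0$ and $N_\infty=0$.

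Put $d=|j-i|$ and $\mu=\min\{i,j\}$. For finite $j$, telescoping gives

$$S(i,j)=\sum_{\mu<l,l'\le\mu+d}c_{ll'}\langle\delta\zeta_l,\delta z_{l'}\rangle.\tag{14}$$

Here $c_{ll}=1/2$. For $l\ne l'$, the weight $c_{ll'}$ is $1$ if $l'-l$ has the sign of $j-i$, and $0$ otherwise. On any block of $d'$ consecutive indices, the weights add up to $d'^2/2$.

*Step 2: the monotone coordinate.* Prescribe $\zeta_k^0=k^{-2-\vartheta/2}$, and let $v_1=\zeta_1^0$ and $v_k=\beta_{k-1}v_{k-1}+\zeta_k^0$. Since $\zeta^0$ is decreasing,

$$v_k\ge\Delta_k\zeta_k^0\gtrsim k^{-1-\vartheta/2}.$$

The identity $t_j=1+\beta_jt_{j+1}$ gives $1+\beta_j+\beta_j\beta_{j+1}+\dots\le t_j$. Hence $\sum v_k\le\sum t_j\zeta_j^0<\infty$, and we may set $z_k^0=\sum_{l>k}v_l$.

For this sequence, every product in (14) is positive, and it is $\gtrsim\mu^{-4-\vartheta}$ when $l,l'\le2\mu$. Therefore

$$S_0(i,j)\gtrsim\mu^{-2-\vartheta}\min\{1,d/\mu\}^2,\qquad N_k^0\gtrsim k^{-2-\vartheta}.\tag{15}$$

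*Step 3: the spirals.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\iota=\sqrt{-1}$. For $1/2\le\sigma<1$, let $z_0=0$ and $z_k=Z(k)$ for $k\geq1$, where

$$Z(t)=t^{\sigma-s/2}\exp\Big(\iota\,\frac{t^{1-\sigma}}{1-\sigma}\Big).$$

The modulus $|z_k|$, $k\geq1$, decreases to zero. Put $\rho_k=k^{-\sigma}$ and $e_k=k^{\sigma-1}$. Then $\rho_k\le e_k$, $\rho_ke_k=1/k$ and $\rho_k^2|z_k|^2=k^{-s}$.

The difference $\delta^rz_k$ is an average of $Z^{(r)}$ over $[k-r,k]$. Thus $\delta^rz_k=(\iota\rho_k)^rz_k(1+O(e_k))$ for $r=1,2,3$. From $\zeta_k=-\delta^2z_k-(1-\beta_{k-1})\delta z_{k-1}$ and (3), we get

$$\zeta_k=\rho_k^2z_k(1+O(e_k)),\qquad\delta\zeta_k=\iota\rho_k^3z_k(1+O(e_k)).$$

As $z_k$ and $\iota z_k$ are orthogonal, $\delta N_k=O(\rho_k^3|z_k|^2e_k)=O(k^{-s-1})$, and so $N_k=O(k^{-s})$.

We claim that, for some $c,C>0$ and some $i_0$,

$$S(i,j)\ge c\,i^{-s-2\sigma}d^2\qquad\text{if }i\ge i_0,\ d\le i^\sigma,\tag{16}$$

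$$S(i,j)\ge-C\,i^{-s-1}d\qquad\text{if }i\ge i_0,\ i^\sigma<d\le i/2,\tag{17}$$

$$S(i,j)\ge-C\mu^{-s}\qquad\text{for all }i,j.\tag{18}$$

If $d\le i^\sigma$, the phases of $z_l$ and $z_{l'}$ in (14) differ by at most $1+o(1)$ as $i\to\infty$. Each product is then at least $(\cos1-o(1))\rho_i^4|z_i|^2$, which proves (16).

In the range of (17), we have $e_i\le d/i$ and $|N_j-N_i|\lesssim i^{-s-1}d$. Moreover,

$$-\langle\zeta_i,z_j-z_i\rangle\ge\langle\zeta_i,z_i\rangle-|\zeta_i||z_j|=i^{-s}\,O(e_i+d/i),$$

and (17) follows. Estimate (18) follows from $N_k=O(k^{-s})$ and $|\zeta_i||z_\mu|\lesssim\mu^{-s}$.

*Step 4: combining the components.* For $p=1,\dots,n$, let $z^p$ be the spiral with

$$1-\sigma_p=\tfrac12(2/3)^{p-1}.$$

Then $\sigma_1=1/2$ and $1-\sigma_n\le\vartheta$. For a constant $\Lambda\ge1$, set

$$w_k=(\Lambda z_k^0,z_k^1,\dots,z_k^n),\quad h_k=(\Lambda\zeta_k^0,\zeta_k^1,\dots,\zeta_k^n),\quad V_k=\Lambda^2N_k^0+\sum_{p=1}^nN_k^p.$$

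Let $\mathbf S=\Lambda^2S_0+\sum_{p=1}^nS_p$. We show that, for large $\Lambda$,

$$V_k\ge0,\qquad\mathbf S(i,j)\gtrsim i^{-s}\min\{1,d/i\}\qquad(i,k\ge1,\ 1\le j\le\infty).\tag{19}$$

The first inequality follows from (15) and $N_k^p=O(k^{-s})$. For the second, let $j\ne i$ and distinguish three cases.

*Case 1: $i\ge i_0$ and $d\le i^{\sigma_n}$.* We take $i_0$ so large that $i^{\sigma_n}\le i/2$. Let $p$ be the least index with $d\le i^{\sigma_p}$. The terms $S_0$ and $S_{p'}$, for $p'\ge p$, are nonnegative. If $p=1$, then (16) gives $\mathbf S(i,j)\ge c\,i^{-s-1}d$. If $p>1$, then $d>i^{\sigma_{p-1}}$, and (16) and (17) give

$$\mathbf S(i,j)\ge i^{-s-1}d\,\big(c\,i^{1-2\sigma_p+\sigma_{p-1}}-nC\big).$$

The exponent in parentheses equals $(1-\sigma_{p-1})/3>0$. So (19) holds after increasing $i_0$, independently of $\Lambda$.

*Case 2: $i\ge i_0$ and $i^{\sigma_n}<d\le i/2$.* By (15),

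$$S_0(i,j)\gtrsim i^{-s-1}d\cdot i^{\vartheta-1}d\ge i^{-s-1}d.$$

For large $\Lambda$, the term $\Lambda^2S_0$ dominates the negative contributions allowed by (17).

*Case 3: $i<i_0$ or $d>i/2$.* Now $d/\mu$ is bounded away from zero, so $S_0(i,j)\gtrsim\mu^{-s}\ge i^{-s}$. For large $\Lambda$, the term $\Lambda^2S_0$ dominates the negative contributions allowed by (18). This proves (19).

*Step 5: the hidden function.* Define

$$G(w)=\max\Big\{0,\ \sup_{k\ge1}\big(V_k+\langle h_k,w-w_k\rangle\big)\Big\}.$$

By (19), $G(w_k)=V_k$ and $h_k\in\partial G(w_k)$ for $k\geq1$. Hence $(w_k)$ is an exact run, and $D_i(w_j)=\mathbf S(i,j)$.

Let $w^*(T)=(-T,0,\dots,0)$, with $T\ge0$. At this point, the $k$-th affine function equals $-\mathbf S(k,\infty)-T\Lambda\zeta_k^0$. Therefore

$$G(w^*(T))=0,\qquad D_i(w^*(T))\gtrsim(1+T)\,i^{-s}.$$

In both cases of the theorem, $\eta_i(x_j)\lesssim i^{-s}\min\{1,d/i\}$ for $j\ne i$. For type 2, this holds because $\varepsilon_i^2\lesssim i^{-s-1}$. For types 1 and 3, it follows from (6) and (12). Also, $\eta_i(x)\lesssim i^{-s}$ for each fixed $x$.

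Rescaling the hidden run thus gives condition i) of Lemma 1. Taking $T$ large, depending on $x$, gives condition ii), with the infimum attained. □

**Corollary 2.** *Assume (A) with $a=1$, and let $q>3/2$. There is a convex function $f$ on a finite-dimensional space, with a minimizer and a $(1/\lambda)$-Lipschitz gradient, on which Nesterov's method*

$$x_k=y_k-\lambda\nabla f(y_k),\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1}),$$

*started at a suitable $y_1=x_0$, satisfies $\|\nabla f(y_k)\|\ge k^{-q}$ for all $k\geq1$.*

*Proof.* Apply Theorem 4 to the run in part 1 of Theorem 3, with $\varepsilon_k=2\lambda k^{-q}$. Let $f$ be the Moreau envelope of $\tilde F$ with parameter $\lambda$. It has the same minimizers as $\tilde F$, its gradient is $(1/\lambda)$-Lipschitz, and $\operatorname{prox}_{\lambda\tilde F}=I-\lambda\nabla f$. □

**Remark 4.** The exponent 3 in the estimate $\min_{j\le k}\|\nabla f(y_j)\|^2=o(1/k^3)$ of [9] therefore cannot be raised, even on the class of fixed finite-dimensional problems. Worst cases for a given number of steps are studied in [10]. Fixed scalar problems with slowly converging values are constructed in [19].

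The dimension in Theorem 4 grows like $\log(1/(s-2))$ as $s\downarrow2$, and we do not know whether some growth is necessary. We have also not determined when runs of type 1 admit dilations that need not be attained.
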